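# Sharp Perturbation Radii for Asynchronous Sharpness-Aware Minimization under Time-Varying Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Sharpness-Aware Minimization (AsyncSAM) perturbs the model with a stale gradient so that ascent and descent can run in parallel. Its existing convergence theorem requires the same staleness at every step. We remove this requirement and determine, up to absolute constants, how large the perturbation radius may then be. Consider the unnormalized method on a $\beta$-smooth non-convex loss, with learning rate $\eta\le1/\beta$, staleness at most $\tau$, and at most $M$ ascent gradients in flight. If gradients are used in any order, the critical radius has order
$$\beta^{-1}\max\{(1+\eta\beta\tau)^{-1/2},(1+M)^{-1/2}\}.$$
If gradients that arrive out of order are discarded, it has order
$$\beta^{-1}\max\{(1+\eta\beta\tau)^{-1/6},(1+M)^{-1/4}\}.$$
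Below these radii, the perturbed iterates satisfy a bound with no staleness term, even for unbounded delays. Two-dimensional examples on which the method diverges with exact gradients show that all four exponents are optimal. For fixed staleness, we also improve every term of the existing bound and obtain the optimal range of radii.

**Keywords:** Sharpness-Aware Minimization, Time-Varying Staleness, Critical Radius, Lower Bounds

## 1 Introduction

Sharpness-Aware Minimization (SAM) [4] evaluates one gradient to perturb the model and a second one to update it. Jo, Lim, Yun and Lee [6] proposed AsyncSAM, which takes the first gradient at an earlier iterate so that the two evaluations can overlap. They proved a non-convex stationarity bound for radius $r<1/(4\beta)$ when every perturbation is exactly $\tau$ steps old.

Fixed staleness forces the ascent resource to deliver one new gradient per update. For this reason, [6] shrinks the ascent batch on slow hardware, which raises the noise floor. An update process that never waits must instead reuse some gradients, skip others, and cope with late arrivals. The theorem of [6] covers none of these events.

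We analyze AsyncSAM under arbitrary staleness schedules and reach two conclusions. First, variation in staleness can destroy convergence. A fixed staleness of any size allows every $r<1/\beta$, whereas a bounded but varying staleness can cause divergence at an arbitrarily small radius. Second, the order of use matters. Discarding late arrivals changes the exponent of the staleness from $1/2$ to $1/6$, and that of the number of workers from $1/2$ to $1/4$. With a single ascent worker, a radius of order $1/\beta$ is safe however slow the worker is. Table 1 compares our results with the closest earlier ones.

**Table 1.** Guarantees for unnormalized perturbations, with $h=\eta\beta$ and $q=r\beta$.

| Analysis | Staleness | Admissible radius | Range optimal? |
|---|---|---|---|
| Adly and Le [1] | none (exact gradients) | $q<1$ | yes |
| Jo et al. [6] | fixed | $q<1/4$ | no |
| Theorem 3 | fixed | $q<1$ | yes |
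| **Theorems 2 and 4** | varying, any order | $q\lesssim\max\{(1+h\tau)^{-1/2},(1+M)^{-1/2}\}$ | up to a constant |
| **Theorems 2 and 4** | varying, in order | $q\lesssim\max\{(1+h\tau)^{-1/6},(1+M)^{-1/4}\}$ | up to a constant |

## 2 Related Work

**Problem Statement** – The goal is to find an approximate stationary point of
$$L(w)=\mathbb E_\xi[l(w,\xi)],\qquad w\in\mathbb R^d,$$
where $L$ is smooth and possibly non-convex. The starting point $w_0$ is deterministic, and $\Delta=L(w_0)-\inf L$ is finite.

**Sharpness-Aware Minimization (SAM)** – Andriushchenko and Flammarion [2] analyzed SAM without normalization of the ascent gradient. Khanh et al. [8] treated it as an inexact gradient method, and Oikonomou and Loizou [13] relaxed the noise assumptions. With exact gradients, Adly and Le [1, Theorem 6] bound the best squared gradient norm by $2\Delta/(\eta(1-r^2\beta^2)T)$ for $r<1/\beta$ and $\eta\le1/\beta$. For normalized SAM, Si and Yun [14] showed that a floor of order $\beta^2r^2$ remains even without noise. These results do not address time-varying staleness.

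**System-Efficient Variants of SAM** – LookSAM [10] reuses a component of the SAM gradient over several steps, and SAMPa [16] parallelizes the two gradients through an auxiliary sequence. The closest result to ours is the AsyncSAM theorem. Although the algorithm in [6] is normalized, the proof there concerns the unnormalized update, which is also our subject. Put $h=\eta\beta$ and $q=r\beta$. For fixed staleness $\tau$, $h\le1/2$ and $q<1/4$, the appendix of [6] proves
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac1{1-4q}\left[\frac{4\Delta}{\eta T}+\frac{4q\tau}{T}\|\nabla L(w_0)\|^2+\frac{4h\sigma^2}{b}+\frac{2q(1+4h)\sigma^2}{b'}\right].\tag{1}
$$
Here $b$ and $b'$ are the descent and ascent batch sizes, and $\sigma^2$ bounds the variance of one sample. The main text of [6] distributes the noise terms differently. Section 4.2 explains why we compare with (1).

**Optimization and Control with Varying Delays** – Koloskova et al. [9] bound the effect of delays on asynchronous SGD by the number of concurrent computations. Our parameter $M$ follows that idea. Our upper bound is a small-gain argument, as used for linear systems with varying delays by Kao and Lincoln [7]. Steinberger and Horn [15] showed that, for linear networked systems, the gain depends on the rule for selecting packets. We also borrow auxiliary iterates from Mania et al. [12], the division of time into epochs from the theory of asynchronous iterations [3], and the ratchet mechanism from Magnasco [11]. We are not aware of an earlier determination of the critical radius of SAM under varying staleness.

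## 3 Method

This section defines staleness schedules, describes an implementation that produces them, and states the convergence guarantees.

### 3.1 Model Perturbation with Time-Varying Staleness

A *schedule* is a deterministic sequence of integers $0\le s_t\le t$. We study the iteration
$$
\hat w_t=w_t+r\,\nabla L^{b'}(w_{s_t}),\qquad w_{t+1}=w_t-\eta\,\nabla L^b_t(\hat w_t).\tag{2}
$$
The descent gradient $\nabla L_t^b$ averages $b$ fresh independent samples. The ascent gradient $\nabla L^{b'}$ averages $b'$ independent samples that are independent of $w_{s_t}$, and it may be reused at many steps. Random schedules that are independent of the samples are covered by conditioning.

A *run* is a maximal interval of steps on which $s_t$ is constant. That constant is the *source* of the run. We use three properties of a schedule.

- It has **staleness at most $\tau$** if $t-s_t\le\tau$ for all $t$.
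- It has **backlog at most $M$** if, for every $t$, at most $M$ runs have source $\le t$ and begin after step $t$.
- It is **in order** if $s_t$ is nondecreasing.

We allow $\tau=\infty$ or $M=\infty$. The setting of [6] is the single schedule $s_t=\max\{t-\tau,0\}$.

### 3.2 Non-Blocking Asynchronous SAM Algorithm

Algorithm 1 uses $M$ ascent workers of arbitrary speeds. After initialization, the update process never waits for them.

> **Algorithm 1** (non-blocking AsyncSAM)
>
> 1. Set $v=\nabla L^{b'}(w_0)$ and $s=0$.
> 2. For $t=0,\dots,T-1$:
>    - (a) For each newly delivered ascent gradient $v'$, computed at $w_{s'}$: if $s'>s$, set $(v,s)=(v',s')$.
>    - (b) Send $w_t$ to the idle workers.
>    - (c) Set $\hat w_t=w_t+rv$ and $w_{t+1}=w_t-\eta\nabla L_t^b(\hat w_t)$.

Every run counted in the backlog at step $t$ occupies a different worker at that step, so the backlog is at most $M$. The test $s'>s$ keeps the schedule in order. Without the test, the backlog bound still holds, but the schedule can be out of order.

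### 3.3 Convergence Analysis

We use the assumptions of [6], with smoothness required only of the mean loss.

**Assumption 1.** (Smoothness): $\nabla L$ is $\beta$-Lipschitz for some $\beta>0$.

**Assumption 2.** (Unbiased Gradient): $\mathbb E_\xi[\nabla l(w,\xi)]=\nabla L(w)$ for all $w$.

**Assumption 3.** (Bounded Variance): $\mathbb E_\xi\|\nabla l(w,\xi)-\nabla L(w)\|^2\le\sigma^2$ for all $w$.

Throughout, $h=\eta\beta\in(0,1]$ and $q=r\beta>0$. The proofs are in the Appendix. Our first lemma shows that the perturbed iterates pay only for changes of the perturbation over about $1/h$ steps.

**Lemma 1.** *Under Assumptions 1–3, let $\hat w_t=w_t+e_t$ and $w_{t+1}=w_t-\eta\nabla L_t^b(\hat w_t)$, where $e_t$ is any square-integrable vector chosen before the $t$-th descent batch is drawn. Put $e_t=0$ for $t<0$ and $\pi_j=h(1-h)^{j-1}$ for $j\ge1$. Then*
$$
\sum_{t<T}\mathbb E\|\nabla L(\hat w_t)\|^2\le\frac{4\Delta}{\eta}+\frac{2h\sigma^2T}{b}+10\beta^2\sum_{j\ge1}\pi_j\sum_{t<T}\mathbb E\|e_t-e_{t-j}\|^2 .
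$$

To state the main theorem, define
$$
\mathcal R=\frac{\Delta}{\eta T}+\frac{\eta\beta\sigma^2}{b}+\frac{r^2\beta^2\sigma^2}{b'}
$$
and
$$
q_*=\begin{cases}\max\{(1+h\tau)^{-1/2},\,(1+M)^{-1/2}\}&\text{for schedules in any order},\\[2pt]
\max\{(1+h\tau)^{-1/6},\,(1+M)^{-1/4}\}&\text{for in-order schedules}.\end{cases}\tag{3}
$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Under Assumptions 1–3, let the schedule have staleness at most $\tau$ and backlog at most $M$, and let $q\le c\,q_*$. Then, for every $T\ge1$, iteration (2) satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(\hat w_t)\|^2\le164\,\mathcal R.\tag{4}
$$
*If $\tau<\infty$, it also satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le C\,(1+q^2h\tau)\,\mathcal R.\tag{5}
$$

For the schedule of [6], a much shorter argument gives explicit constants. It extends the deterministic estimate of [1] to noise and delay.

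**Theorem 3.** *Under Assumptions 1–3, if $s_t=\max\{t-\tau,0\}$ and $q<1$, then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac1{1-q^2}\left[\frac{2\Delta}{\eta T}+\frac{q^2\tau}{T}\|\nabla L(w_0)\|^2+\frac{h\sigma^2}{b}+\frac{q^2\sigma^2}{b'}\right].\tag{6}
$$

**Remark 1 (Comparison with the earlier guarantee).** Every coefficient in (6) is smaller than its counterpart in (1). The learning rate may be twice as large and the radius four times as large. The ascent-noise floor is quadratic in $q$ instead of linear. Theorem 2 retains this quadratic floor under varying staleness, and the right side of (4) contains neither $\tau$ nor $M$. The algorithm already computes $\hat w_t$, so it can return a randomly chosen perturbed iterate at no cost. When $q\le c(1+h\tau)^{-1/2}$, the bound (5) for $w_t$ is also $O(\mathcal R)$.

**Remark 2 (Impact of a slow ascent worker).** Run Algorithm 1 with $M=1$ and the constant radius $q=c/2$. For a target accuracy $\delta\le\sigma$, take $b=1$, $h=\delta^2/\sigma^2$ and $b'=\lceil q^2\sigma^2/\delta^2\rceil$. Then (4) is $O(\delta^2)$ after $T=\lceil\beta\Delta\sigma^2/\delta^4\rceil$ updates. This is the iteration complexity of SGD [5], whatever the speed of the worker. For stationarity, a slow worker can therefore keep a large batch and deliver less often.

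**Remark 3 (Normalized perturbations).** Lemma 1 also applies when $\|e_t\|\le r$. Suppose the perturbation changes at most $N$ times, counting step $0$. Then $e_t\ne e_{t-j}$ for at most $jN$ values of $t$. Since $\sum_jj\pi_j=1/h$, for every radius we get
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\hat w_t)\|^2\le \frac{4\Delta}{\eta T}+\frac{2h\sigma^2}b+40\beta^2r^2\min\Big\{1,\frac N{hT}\Big\}.$$

## 4 Worst-Case Performance Evaluation

We evaluate the guarantees by constructing instances that match them.

### 4.1 Impact of Staleness and Order

**Theorem 4.** *There is an absolute constant $C'$ with the following property. Fix $h\in(0,1]$, $\tau$, $M$, and one of the two schedule classes in (3), and let $C'q_*\le q\le1$. Then there exist a $\beta$-smooth function $L:\mathbb R^2\to\mathbb R$ that is bounded below, and a schedule in that class with staleness at most $\tau$ and backlog at most $M$, such that (2) with exact gradients and $w_0=0$ satisfies*
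$$
L(w_t)\to+\infty,\qquad\inf_t\|\nabla L(\hat w_t)\|>0,\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla L(w_t)\|^2>0 .
$$

The range $q\ge1$ fails for every schedule, as Section 4.2 shows. Hence the radius condition of Theorem 2 is optimal up to a constant, jointly in $\eta$, $\tau$ and $M$.

**Origin of the Exponents** – We outline the construction of Section A.3 for $\beta=1$, measuring time in units of $1/h$ steps. Switching between two perturbations that differ by $q$ lets the perturbed iterate jump over a small barrier. Each jump raises the loss by order $q^2$.

If any order is allowed, the iterate first descends a slope of size $1$, which lowers the loss by $O(1)$. The schedule then alternates between the gradient from this slope and a nearly zero gradient. After order $q^{-2}$ switches, the loss has more than recovered.

An in-order schedule needs a new source for each switch. The iterate descends a slope of size $1/q$, which lowers the loss by $O(q^{-2})$ and yields a perturbation of size $1$. While this perturbation is held, $\hat w_t$ drifts along a nearly flat line, and $w_t$ drifts along a parallel line on which the gradient oscillates. Recovering the loss takes order $q^{-4}$ samples of this oscillation. For the drift to cost less than the samples gain, each sample must take time of order $q^{-2}$. The backlog is therefore of order $q^{-4}$, and the delay is of order $q^{-6}$.

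### 4.2 Impact of the Radius and the Perturbation Batch Size

Let $\beta=1$, $d=1$, $L'(w)=(1-|w|)_+$ and $w_0=0$. With exact gradients and $q\ge1$, we have $L'(\hat w_t)=0$. So $w_t=0$ and $L'(w_t)=1$ for all $t$, under every schedule. The range $q<1$ in Theorem 3 is therefore optimal.

Now let $q<1$, $b'=1$ and $l(w,\xi)=L(w)+\xi w$, where $1+\xi=\pm1/q$ with probabilities $(1\pm q)/2$. Then $\mathbb E\xi=0$ and $\sigma^2=q^{-2}-1$. With exact descent gradients, $\hat w_t=\pm1$, so $w_t=0$ and
$$|L'(w_t)|^2=1=\frac{q^2\sigma^2}{1-q^2}\qquad\text{for all }t.$$
For fixed $T$, the iterates of (2) converge to this trajectory in mean square as $b\to\infty$, because the update is Lipschitz. Hence the coefficient of $\sigma^2/b'$ in (6) cannot be reduced in general. For small $h$, this example also rules out the coefficient $8hq/(1-4q)$ printed in the main text of [6]. It is consistent with the appendix version (1).

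### 4.3 Impact of the Output Point

Let $\beta=1$, $L(w)=w^2/2$, $\sigma=0$, $T=\tau+1$ and $s_t=0$. This schedule is in order and has backlog $0$. The iterates are $w_t=(-q+(1+q)(1-h)^t)w_0$. As $\tau\to\infty$, the left side of (5) tends to $2q^2\Delta$, while $(1+q^2h\tau)\mathcal R\to q^2\Delta$. The extra factor in (5) is thus necessary at the unperturbed iterates.

## 5 Conclusion

We determined the order of the critical radius of unnormalized AsyncSAM in terms of the learning rate, the staleness, the backlog, and the order in which ascent gradients are used. Below this radius, the guarantee at the perturbed iterates is independent of the delays. Discarding late arrivals requires one comparison of time stamps and enlarges the safe radius by a polynomial factor.

**Limitations and Future Work** – The absolute constants in Theorems 2 and 4 are not optimized. We do not know whether the factor $1+q^2h\tau$ in (5) is needed on the two noise terms. The upper bounds exclude delays that depend on the samples. All results concern worst-case stationarity, and we make no claim about generalization.

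## References

[1] S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

[2] M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[5] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[6] J. Jo, J. Lim, V.-D. Yun, and S. Lee. Asynchronous sharpness-aware minimization for fast and accurate deep learning. arXiv:2503.11147.

[7] C.-Y. Kao and B. Lincoln. Simple stability criteria for systems with time-varying delays. *Automatica*, 2004.

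[8] P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. NeurIPS, 2024.

[9] A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.

[10] Y. Liu, S. Mai, X. Chen, C.-J. Hsieh, and Y. You. Towards efficient and scalable sharpness-aware minimization. CVPR, 2022.

[11] M. O. Magnasco. Forced thermal ratchets. *Phys. Rev. Lett.*, 1993.

[12] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[13] D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. ICLR, 2025.

[14] D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.

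[15] M. Steinberger and M. Horn. From classical to networked control: Retrofitting the concept of Smith predictors. arXiv:2010.05486, 2020.

[16] W. Xie, T. Pethick, and V. Cevher. SAMPa: Sharpness-aware minimization parallelized. NeurIPS, 2024.

## A Appendix

The appendix has three parts.

- Section A.1 proves Lemma 1 and Theorem 3.
- Section A.2 proves Theorem 2.
- Section A.3 proves Theorem 4.

Dividing the loss by $\beta$ and multiplying $\eta$ and $r$ by $\beta$ leaves the iterates unchanged. We therefore assume $\beta=1$, $\eta=h$ and $r=q$.

### A.1 Descent Estimates

Write
$$g_t=\nabla L(w_t),\quad p_t=\nabla L(\hat w_t),\quad G_t=\mathbb E\|g_t\|^2,\quad P_t=\mathbb E\|p_t\|^2,\quad\nu=\sigma^2/b,\quad\nu'=\sigma^2/b'.$$
Then $w_{t+1}=w_t-h(p_t+\zeta_t)$, where $\zeta_t$ has mean zero given the past and $\hat w_t$, and $\mathbb E\|\zeta_t\|^2\le\nu$. For iteration (2), the perturbation is $e_t=q(g_{s_t}+\zeta'_t)$, where $\mathbb E[\zeta'_t\mid w_{s_t}]=0$ and $\mathbb E\|\zeta_t'\|^2\le\nu'$. Consequently,
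$$\mathbb E\|e_t\|^2\le q^2(G_{s_t}+\nu').\tag{7}$$
All second moments are finite by induction.

Let $z$ and $v$ be determined before the $t$-th descent batch is drawn. Smoothness and $h\le1$ give the standard inequality
$$
\begin{aligned}
\mathbb EL(z-h(v+\zeta_t))&\le\mathbb EL(z)-h\,\mathbb E\langle\nabla L(z),v\rangle+\tfrac h2\mathbb E\|v\|^2+\tfrac{h^2\nu}2\\
&=\mathbb EL(z)-\tfrac h2\mathbb E\|\nabla L(z)\|^2+\tfrac h2\mathbb E\|v-\nabla L(z)\|^2+\tfrac{h^2\nu}2 .
\end{aligned}\tag{8}
$$

**Proof of Lemma 1.** Define $u_0=0$ and $u_{t+1}=(1-h)u_t+he_t$. Put $z_t=w_t+u_t$ and $x_t=e_t-u_t$. Then
$$\hat w_t=z_t+x_t,\qquad z_{t+1}=z_t-h(p_t-x_t+\zeta_t).$$
Since $\|p_t-\nabla L(z_t)\|\le\|x_t\|$, we have
$$\|p_t-x_t-\nabla L(z_t)\|^2\le4\|x_t\|^2,\qquad\|\nabla L(z_t)\|^2\ge\tfrac12\|p_t\|^2-\|x_t\|^2 .$$
Inequality (8) now gives
$$\mathbb EL(z_{t+1})\le\mathbb EL(z_t)-\tfrac h4P_t+\tfrac{5h}2\mathbb E\|x_t\|^2+\tfrac{h^2\nu}2 .$$
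Sum over $t<T$, use $z_0=w_0$, and multiply by $4/h$. Finally, $x_t=\sum_{j\ge1}\pi_j(e_t-e_{t-j})$ and $\sum_j\pi_j=1$, so Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.** Apply (8) with $z=w_t$ and $v=p_t$, and use $\|p_t-g_t\|\le\|e_t\|$ and (7). Summing gives
$$\sum_{t<T}G_t\le\frac{2\Delta}h+T(h\nu+q^2\nu')+q^2\sum_{t<T}G_{s_t}.$$
For this schedule, $\sum_{t<T}G_{s_t}\le\tau G_0+\sum_{t<T}G_t$. Rearranging proves (6). ∎

### A.2 Upper Bound for Time-Varying Staleness

Restrict the schedule to $[0,T)$. Intervals in this section are sets of integers, and $\lesssim$ hides absolute constants only. Put $n=\lceil1/h\rceil$, so that $1\le hn\le2$. Define
$$
c_t=P_t+h\nu+q^2\nu'+\mathbf 1_{\{t=0\}}\frac{G_0}h,\qquad\mathcal C=\sum_{t<T}c_t,\qquad\mathcal G=\sum_{t<T}G_t,\qquad\mathcal S=\sum_{t<T}G_{s_t}.
$$
Let $v_t=g_{s_t}$ for $t\ge0$ and $v_t=0$ for $t<0$, and set
$$Z=\sum_{j\ge1}\pi_j\sum_{t<T}\mathbb E\|v_t-v_{t-j}\|^2 .$$
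We have $\mathbb E\|e_t-e_{t-j}\|^2\le2q^2\mathbb E\|v_t-v_{t-j}\|^2+8q^2\nu'$. Lemma 1 therefore gives $\sum_tP_t\le80T\mathcal R+20q^2Z$. Since $G_0\le2\Delta$ by smoothness,
$$\mathcal C\le82\,T\mathcal R+20q^2Z.\tag{9}$$
It remains to bound $Z$ in terms of $\mathcal C$.

We use two elementary estimates. First, $\|g_t\|\le\|p_t\|+\|e_t\|$ and (7) give
$$G_t\le2c_t+2q^2G_{s_t}.\tag{10}$$
Second, for $i\le j$ and any $m\ge\max\{n,j-i\}$,
$$
\mathbb E\|g_j-g_i\|^2\le\mathbb E\|w_j-w_i\|^2\le2h^2(j-i)\Big(\sum_{i\le t<j}P_t+\nu\Big)\le2h^2m\sum_{i\le t<j}c_t.\tag{11}
$$
The middle inequality uses Cauchy–Schwarz and the orthogonality of the $\zeta_t$. The last uses $hm\ge1$.

**Lemma 5.** *Let $J_s=(s-n,s]\cap[0,T)$. For every $s<T$,*
$$G_s\le12h\sum_{t\in J_s}c_t+4hq^2\sum_{t\in J_s}G_{s_t}.$$

*Proof.* For $t\in J_s$, inequality (11) with $m=n$ gives $G_s\le2G_t+8h\sum_{i\in J_s}c_i$. If $s<n$, take $t=0$ and use $G_0\le hc_0$. Otherwise, average over the $n$ elements of $J_s$, and use (10) and $1/n\le h$. ∎

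Call consecutive intervals $I_0,I_1,\dots$ that partition $[0,T)$ *epochs* if all but the last have length at least $n$, and $t\in I_k$ implies $s_t\in I_{k-1}\cup I_k$. Put $\mu_k=\max_{s\in I_k}G_s$. For $k<0$, let $I_k$ be empty and $\mu_k=0$.

**Lemma 6.** *Let $q^2\le1/48$. For any epochs, $\sum_k\mu_k\le48h\,\mathcal C$. If the staleness is at most $\tau<\infty$, then*
$$\mathcal S\le96(h\tau+2)\,\mathcal C,\qquad\mathcal G\lesssim(1+q^2h\tau)\,\mathcal C.\tag{12}$$

*Proof.* If $s\in I_k$, then $J_s\subset I_{k-1}\cup I_k$. By Lemma 5,
$$G_s\le12h\sum_{t\in J_s}c_t+8q^2(\mu_k+\mu_{k-1}+\mu_{k-2}).\tag{13}$$
Maximizing over $s\in I_k$ and summing over $k$ gives $\sum_k\mu_k\le24h\mathcal C+24q^2\sum_k\mu_k$. This proves the first claim.

Consecutive intervals of length $\tau+n$ are epochs. For them, $\mathcal S\le(\tau+n)\sum_k(\mu_k+\mu_{k-1})\le96(h\tau+2)\mathcal C$. Summing (10) gives $\mathcal G\le2\mathcal C+2q^2\mathcal S$. ∎

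**Lemma 7 (any order).** *Let $q^2\le1/48$.*

*(a) If the staleness is at most $\tau<\infty$, then $Z\lesssim(1+h\tau)\,\mathcal C$.*

*(b) If the backlog is at most $M$ and $q^2(M+3)\le1/16$, then $Z\lesssim(1+M)\,\mathcal C$.*

*Proof.* Part (a) follows from $Z\le4\mathcal S$ and (12).

For (b), give a run $A$ with source $s(A)$ the weight $\ell_A=\min\{|A|,n\}$, and put
$$Q=\sum_A\ell_AG_{s(A)}.$$
The difference $v_t-v_{t-j}$ vanishes when both times lie in the same run. Otherwise its squared norm is at most $2\|v_t\|^2+2\|v_{t-j}\|^2$. For given $j$ and $A$, at most $2\min\{|A|,j\}$ pairs $(t-j,t)$ have exactly one member in $A$. Moreover, $\sum_j\pi_j\min\{|A|,j\}\le\min\{|A|,1/h\}\le\ell_A$. Hence $Z\le4Q$.

We claim that every run $A'=[i,j]$ satisfies
$$\sum_{A:\,J_{s(A)}\cap A'\neq\emptyset}\ell_A\le(M+3)n.\tag{14}$$
Each run $A$ in this sum has its source in $[i,j+n-1]$, so it begins at or after $i$. There are three possibilities.

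- The run is $A'$ itself, which has weight at most $n$.
- It begins in $(j,j+n-1]$. All such runs except the last lie inside this interval, so their total weight is at most $2n$.
- It begins after $j+n-1$. By the backlog bound, there are at most $M$ such runs.

This proves (14). Multiply Lemma 5 at $s=s(A)$ by $\ell_A$ and sum over $A$. Every $t$ belongs to one run $A'$, and $|J_{s(A)}\cap A'|\le\ell_{A'}$. Thus (14) gives
$$Q\le(M+3)n\,(12h\,\mathcal C+4hq^2Q)\le24(M+3)\,\mathcal C+\tfrac12Q.$$
So $Q\le48(M+3)\mathcal C$. ∎

**Lemma 8 (in order).** *Let $q^2\le1/48$, and let the schedule be in order.*

*(a) If the staleness is at most $\tau<\infty$, then $Z\lesssim\sqrt{1+q^2h\tau}\;\mathcal C$.*

*(b) If the backlog is at most $M<\infty$, then $Z\lesssim(1+q^2M)\,\mathcal C$.*

*Proof.* Let
$$V=\max\sum_k\mathbb E\|g_{i_{k+1}}-g_{i_k}\|^2,$$
where the maximum is over all increasing sequences $i_0<i_1<\cdots$ of sources. Fix $j$ and split the sum over $t$ in $Z$ into residue classes modulo $j$. Along each class the sources are nondecreasing. The first term of a class has the form $G_s$, which is at most $2G_0+2\mathbb E\|g_s-g_0\|^2$, and $0$ is a source. So each class contributes at most $2(G_0+V)$. Since $\sum_jj\pi_j=1/h$,
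$$Z\le\frac2h(G_0+V)\le2\,\mathcal C+\frac{2V}h.\tag{15}$$

(a) Fix an integer $m\ge n$, and let $i<j$ be consecutive members of a sequence of sources. If $j-i\le m$, then (11) applies directly. If $j-i>m$, compare $g_i$ with $g_t$ for each $t\in[i,i+m)$, compare $g_j$ with $g_t$ for each $t\in[j-m,j)$, and average. By (11),
$$\max\{G_i,G_j\}\le\frac2m\sum_{i\le t<j}G_t+4h^2m\sum_{i\le t<j}c_t.$$
In this case use $\mathbb E\|g_j-g_i\|^2\le2G_i+2G_j$. Summing over the disjoint intervals $[i,j)$ yields
$$V\le16h^2m\,\mathcal C+\frac8m\,\mathcal G.$$
Put $\lambda=\sqrt{1+q^2h\tau}$ and $m=\lceil\lambda/h\rceil$. By (12), $\mathcal G\lesssim\lambda^2\mathcal C$, so $V\lesssim h\lambda\,\mathcal C$. Now apply (15).

(b) Let $W$ be the maximum of $\sum_{s\in X}G_s$ over sets $X$ of sources whose elements are at least $n$ apart. By (11), gaps shorter than $n$ contribute at most $4h\mathcal C$ to $V$. The left endpoints of the other gaps form such a set $X$, and so do their right endpoints. Hence $V\le4h\mathcal C+4W$.

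Set $t_0=0$. Let $t_{k+1}$ be the first $t\in[t_k+n,T)$ with $s_t\ge t_k$, or $T$ if there is none. Because the schedule is in order, the intervals $I_k=[t_k,t_{k+1})$ are epochs.

We claim that $|X\cap I_k|\le M+1$. This is clear if $|I_k|\le n$. Otherwise, the step $t=t_{k+1}-1$ satisfies $s_t<t_k$. Every run with source in $I_k$ then has source at most $t$ and begins after $t$. There are at most $M$ such runs, which proves the claim.

The windows $J_s$ for $s\in X$ are disjoint. Summing (13) over $X$ and using Lemma 6 gives
$$W\le12h\,\mathcal C+24q^2(M+1)\sum_k\mu_k\lesssim h(1+q^2M)\,\mathcal C.$$
Now apply (15). ∎

**Proof of Theorem 2.** Since $q_*\le1$, we have $q\le c$. By (3), at least one of the following four cases holds. For a small enough absolute $c$, the hypotheses of the indicated lemma are met.

| Case | Lemma | Conclusion |
|---|---|---|
| $q^2(1+h\tau)\le c^2$ | 7(a) | $q^2Z\lesssim c^2\,\mathcal C$ |
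| $q^2(1+M)\le c^2$ | 7(b) | $q^2Z\lesssim c^2\,\mathcal C$ |
| in order and $q^6(1+h\tau)\le c^6$ | 8(a) | $q^2Z\lesssim\sqrt{c^4+c^6}\;\mathcal C$ |
| in order and $q^4(1+M)\le c^4$ | 8(b) | $q^2Z\lesssim(c^2+c^4)\,\mathcal C$ |

Choose $c$ so that $20q^2Z\le\mathcal C/2$ in all four cases. Then (9) gives $\mathcal C\le164\,T\mathcal R$. Since $\sum_tP_t\le\mathcal C$, this proves (4). Combining it with (12) proves (5). ∎

### A.3 Lower Bound for Time-Varying Staleness

Fix $h,q\in(0,1]$. Put $\theta=0$ for schedules in any order and $\theta=1$ for in-order schedules. We construct an instance with the three properties in Theorem 4 whose staleness $\tau_0$ and backlog $M_0$ satisfy
$$h\tau_0\lesssim q^{-2-4\theta},\qquad M_0\lesssim q^{-2-2\theta}.\tag{16}$$
This suffices. Indeed, $q\ge C'q_*$ means that $1+h\tau\ge(C'/q)^{2+4\theta}$ and $1+M\ge(C'/q)^{2+2\theta}$. For a large enough absolute $C'$, these inequalities imply $\tau_0\le\tau$ and $M_0\le M$.

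**The Loss Function** – Fix a smooth $4$-periodic function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,3]$. Fix a smooth function $\psi$ supported in $[-2,2]$ with $\psi(u)=u$ on $[-1,1]$. Let $K\ge1$ be an absolute constant such that the Hessian of $\varphi(u)\psi(v)$ has norm at most $K/2$. Set
$$a=\frac q{32},\qquad H=\begin{cases}1,&\theta=0,\\4K/q,&\theta=1.\end{cases}$$
An integer $N\ge H^2/q^2$ and a number $\varepsilon\in(0,a/8]$ will be chosen below. Put
$$S=6H+2,\qquad U=S+6K+2,\qquad D=U+2Nq+3,\qquad\mathcal T=\bigcup_{i=0}^{N-1}\big(U+2iq,\;U+(2i+1)q\big).$$
On $[0,D]$, define
$$
\begin{aligned}
F(z)&=a+\min\Big\{H,\tfrac12\operatorname{dist}\big(z,\mathbb R\setminus(1,1+6H)\big)\Big\}-\theta\Big(a-\tfrac12|z-S|\Big)_+-\tfrac12\operatorname{dist}(z,\mathbb R\setminus\mathcal T),\\
\Psi(z)&=K\psi\big((z-S-4K)/K\big),
\end{aligned}
$$
and extend both functions with period $D$.

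Thus $F=a$ except on three disjoint sets:

- the *slope* $(1,1+6H)$, where $F\ge a$, with $F=a+H$ on $[1+2H,1+4H]$;
- the *stop* $(S-2a,S+2a)$, present only if $\theta=1$, where $F\ge0$ and $F(S)=0$;
- the *barriers* $\mathcal T$.

The function $F$ is $\frac12$-Lipschitz. It is constant on $[S+2K,S+6K]$, which contains the support of $\Psi$ within one period. Therefore
$$L_0(x,z)=-\varepsilon x-\int_0^zF(u)\,du-\theta\,\varphi(x/K)\Psi(z)$$
has a bounded, $\frac12$-Lipschitz gradient. We first run (2) on $L_0$, and make the loss bounded below at the end.

**The Schedule** – Write $w_t=(x_t,z_t)$, with $w_0=(0,0)$, and let $\Phi=-\partial_zL_0$. The schedule will ensure that $\partial_xL_0=-\varepsilon$ at every source and at every perturbed point. Under this condition, (2) reads
$$
x_t=h\varepsilon t,\qquad\hat w_t=(x_t-q\varepsilon,\;y_t),\qquad y_t=z_t-q\Phi(w_{s_t}),\qquad z_{t+1}=z_t+h\Phi(\hat w_t).
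$$
We call $q\Phi(w_{s_t})$ the *lag*. Only three lags occur:
$$d_0=qa,\qquad d_1=q(a+1)=d_0+q,\qquad d_2=q(a+H)\le2H.$$
The dynamics are deterministic, so rules that refer to the trajectory define a deterministic schedule. Cycle $k$ starts with $z_t\in[kD,kD+a]$. By periodicity, we describe it with $kD$ subtracted from $z$. Phases 2 and 3 occur only if $\theta=1$.

*Phase 1: sample the slope.* Use the first iterate of the cycle as the source. There $\Phi=a$, so the lag is $d_0$. Keep this source until $z_t\ge1+2H$. Each step increases $z_t$ by an amount between $ha$ and $a+H\le2H$. The phase therefore ends with $z_t\in[1+2H,1+4H]$. Switch to this iterate as the source. The lag becomes $d_2$, and $y_t\in[1,1+4H]$. If $\theta=0$, then $d_2=d_1$.

*Phase 2: collect sources.* Keep the lag $d_2=d_0+4K$. While $y_t\in[1,S]$, we have $y_{t+1}=y_t+hF(y_t)$. On this interval $0\le F(y)\le(S-y)/2$, and $F\ge a$ on $[1,S-2a]$. So $y_t$ is nondecreasing, never exceeds $S$, and enters $[S-2a,S]$ after finitely many steps. From then on $|z_t-S-4K|\le2a\le K$, and hence
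$$\Phi(w_t)=a+\varphi(x_t/K).$$

We now wait and let $x_t$ advance. The quantity $x_t/K$ increases by $h\varepsilon/K\le1/4$ per step. In each of $N+1$ successive full periods of $\varphi$, mark one time with $x_t/K\in[0,1]$ modulo $4$, and then one with $x_t/K\in[2,3]$ modulo $4$. At these times $\varphi'(x_t/K)=0$. The $2N+2$ marks are thus valid sources, with lags $d_0,d_1,\dots,d_0,d_1$ in chronological order. Finally, wait until $x_t/K\in[1/4,1/2]$ modulo $4$. The whole wait takes at most $4K(N+3)/(h\varepsilon)$ steps.

*Phase 3: leave the stop.* Switch to the first mark. The lag becomes $d_0$, so $y_t$ jumps to $[S+4K-2a,S+4K]$. Keep this source until $z_t-d_1\ge S+6K$.

As long as $(x_t-q\varepsilon)/K\in[0,1]$ modulo $4$, both $\varphi$ and $\varphi'$ vanish at the perturbed point. Since $y_t\le U$ in this phase, $z_t$ then advances by exactly $ha$ per step. The distance it covers is at most $2K+d_1+3a\le4K$. Over this distance, $x_t/K$ advances by at most $4\varepsilon/a\le1/2$. As $q\varepsilon/K\le1/4$, induction shows that the condition on $x_t$ holds throughout the phase. At its end, $z_t-d_1\in[S+6K,S+6K+a]$.

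*Phase 4: climb the barriers.* Until $z_t\ge D$, use the lag $d_0$ when $z_t-d_1\in\mathcal T$, and the lag $d_1$ otherwise. Since $\mathcal T+q$ is disjoint from $\mathcal T$, the point $y_t$ is never in a barrier. If $\theta=1$, it is also past the stop, and $\Psi(y_t)=\Psi'(y_t)=0$. Thus $\Phi(\hat w_t)=F(y_t)\ge a$, and $z_t$ increases.

The phase starts with $z_t-d_1<U$. So it starts with lag $d_1$ and changes the lag at most $2N$ times. If $\theta=0$, realize these lags with the two sources of Phase 1. If $\theta=1$, realize them with the remaining $2N+1$ marks, in chronological order.

A step of this phase has length $ha$ unless $y_t$ is on the slope. That exception requires $\theta=0$, and then $z_{t+1}\le11<D$. Hence the phase ends with $z_t\in[D,D+a]$, and the next cycle begins.

At every source and perturbed point above, $\theta\varphi'(x/K)\Psi(z)=0$. This verifies the condition $\partial_xL_0=-\varepsilon$. If $\theta=1$, the sources are used in chronological order, so the schedule is in order.

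**The Gain per Cycle** – The slope adds $4H^2$ to $\int_0^DF$, and each barrier subtracts $q^2/8$. Therefore
$$-\int_0^DF\ \ge\ \frac{Nq^2}8-aD-4H^2\ \ge\ \frac{Nq^2}{16}-C_1H^2$$
for an absolute constant $C_1\ge1$. Choose $N=\lceil32C_1H^2/q^2\rceil$. Then
$$-\int_0^DF\ge\frac{Nq^2}{32},\qquad N\lesssim q^{-2-2\theta}.$$

The sequence $z_t$ is nondecreasing, and it gains at least $ha$ per step outside the wait in Phase 2. A cycle thus has at most $\Theta/h$ steps, where
$$\Theta=\frac{D+a}a+\frac{4\theta K(N+3)}\varepsilon\le C_2N\varepsilon^{-\theta}$$
for an absolute constant $C_2\ge1$. Choose $\varepsilon=q^2/(256C_2)$, which is at most $a/8$.

During one cycle, the term $-\varepsilon x$ decreases by at most $\varepsilon^2\Theta\le C_2N\varepsilon=Nq^2/256$. Consequently, throughout cycle $k$,
$$L_0(w_t)\ge kNq^2\Big(\frac1{32}-\frac1{256}\Big)-B,$$
where $B$ does not depend on $k$. So $L_0(w_t)\to+\infty$. Since $\nabla L_0$ and the perturbations are bounded, $L_0(\hat w_t)\to+\infty$ as well.

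We have $\|\nabla L_0(\hat w_t)\|\ge\varepsilon$ at every step. Also, $\|\nabla L_0(w_t)\|\ge\varepsilon$ at the first step of every cycle, and the cycles have bounded length. All three properties in Theorem 4 therefore hold for $L_0$.

Each run has its source in its own cycle, and a cycle contains at most $2N+4$ runs. Hence $M_0\le2N+4\lesssim q^{-2-2\theta}$ and $h\tau_0\le\Theta\lesssim q^{-2-4\theta}$, which is (16).

**Bounding the Loss from Below** – Choose a number $m_0$ strictly below all the values $L_0(w_t)$ and $L_0(\hat w_t)$, and let $\Gamma=\sup\|\nabla L_0\|$. Define $\chi$ by $\chi(u)=u$ for $u\ge m_0$ and
$$\chi'(u)=\Big(1-\frac{m_0-u}{2\Gamma^2}\Big)_+\qquad\text{for }u\le m_0.$$
Then $L=\chi\circ L_0$ is bounded below. Its gradient $\chi'(L_0)\nabla L_0$ has Lipschitz constant at most $\frac12+\Gamma^2/(2\Gamma^2)=1$. The values and gradients of $L$ and $L_0$ agree at every $w_t$ and $\hat w_t$, so the trajectory is unchanged. This completes the proof of Theorem 4. ∎
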